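# Estimating Heterogeneous Treatment Effects without Overlap: Mutual Information Bounds for Bilinear Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information bound of Guo et al. (2023) for heterogeneous treatment effects (HTE) adds a selection-bias term to the factual error, so it does not vanish as the fit improves. We prove bounds that do vanish, without overlap. The outcome and the model are inner products of nonlinear embeddings of the covariates and the treatment, subject to anti-concentration conditions suited to continuous treatments. Assignment may depend on the embeddings in any way, provided the maximal correlation $1-\gamma$ of covariates and treatment is below one. With finite mutual information $I$, the leading term of our bound is of order $I/(\gamma\log(1/\epsilon_{\rm F}))$, where $\epsilon_{\rm F}$ is the factual error. This order is optimal. With bounded pointwise mutual information, the HTE error is at most a constant times $\epsilon_{\rm F}$. If the true covariate embedding has finite Fisher information and the learned treatment embedding is anti-concentrated, this constant is polynomial in the widths and the model may be overparameterized. We also obtain an exact identification criterion and an oracle inequality for least squares.

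## 1. Introduction

Many interventions are doses, compounds or other elements of a rich treatment space. In observational data on such interventions, a given individual could plausibly have received only a small part of that space. Overlap then fails, and HTE estimation must extrapolate to pairs of individuals and treatments that never occur. In practice one learns a shared representation and hopes that it carries information to those pairs.

Building on Shalit et al. (2017), Guo et al. (2023) proposed mutual information as the measure of selection bias for general treatment spaces. For outcomes bounded by $B$ and a treated fraction $\pi$, they bound the precision in estimation of heterogeneous effect (PEHE) by

$$\epsilon_{\rm PEHE}[f]\le \frac{1}{\pi(1-\pi)}\Big(\epsilon_{\rm F}[f]+4B^2\sqrt{2\,{\rm MI}(X;T)}\Big). \tag{1}$$

This leaves two difficulties. First, the information term is a floor that no amount of data removes. Second, one cannot in general remove it by passing to a balanced non-invertible representation (Johansson et al., 2019; see also Theorem 3.6(d)). So (1) does not tell us when a learned representation recovers treatment effects, or what selection bias costs when it does.

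We answer both questions for bilinear models $f(x,t)=\langle\phi(x),\psi(t)\rangle$, in which a learned representation feeds a treatment-specific linear head. The true outcome has the same form, with width $r$. Our conditions keep certain embeddings from concentrating near hyperplanes (Assumption 2.4). They require no invertibility and no block structure in the assignment. The contributions are as follows.

- We prove mutual information bounds that vanish with the factual error, whenever the information is finite and the maximal correlation is below one (Theorem 3.2). For smooth covariate embeddings and anti-concentrated heads, the information is charged once. For arbitrary models of width at most $r$ and an anti-concentrated truth, it is charged $2r+1$ times.
- In the second setting, with finite information, treatment effects are identified exactly when the assignment is connected (Theorem 3.5).
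- We show that the logarithmic rate is optimal in both the information and the correlation gap. A factor of order $r$ can be necessary without smoothness (Theorem 3.6).
- With bounded pointwise information, least squares over a class of non-degenerate models satisfies the oracle inequality it would satisfy in a randomized trial, up to a factor independent of the sample size (Corollary 4.1).

## 2. Preliminaries

Let $X$ and $T$ take values in standard Borel spaces. Write $P$ for their joint law, which we call the *design*. Let $\mu,\nu$ be its marginals and $Q=\mu\otimes\nu$. For potential outcomes $Y_t$, put $m(x,t)=\mathbb E[Y_t\mid X=x]$. We assume consistency and ignorability, so the observed outcome satisfies $\mathbb E[Y\mid X,T]=m(X,T)$. We do not assume overlap. The letters $C,c$ denote positive absolute constants.

**Definition 2.1.** The *factual* and *counterfactual errors* of $f$ are
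$$\epsilon_{\rm F}=\mathbb E_P(f-m)^2,\qquad \epsilon_{\rm CF}=\mathbb E_Q(f-m)^2 .$$
For independent $X\sim\mu$ and $T,T'\sim\nu$, let
$$\epsilon_{\rm PEHE}=\mathbb E\big[(f(X,T)-f(X,T'))-(m(X,T)-m(X,T'))\big]^2 .$$

*Remark 2.2.* This is a continuous version of the pairwise PEHE in Guo et al. (2023), whose proof of (1) also passes through $\epsilon_{\rm CF}$. We have $\epsilon_{\rm PEHE}\le2\epsilon_{\rm CF}$, with equality when $\int(f-m)(x,t)\,d\nu(t)=0$ for all $x$.

**Definition 2.3.** Let $L\ge1$ and $0<\alpha\le1$. A random vector $Z$ is *$(L,\alpha)$-spread* if
$$\mathbb P(|\langle\theta,Z\rangle|\le s)\le(Ls)^\alpha\quad\text{for all unit vectors }\theta\text{ and all }s>0 .$$
It is *$L$-smooth* if it has a Lebesgue density $\chi^2$, with $\chi\ge 0$, such that $\|\chi_z-\chi\|_2\le L|z|/2$ for all $z$. Here $\chi_z=\chi(\cdot-z)$.

Smoothness holds when the Fisher information matrix has norm at most $L^2$. An $L$-smooth vector is $(L,1)$-spread. Indeed, a shift by $2s\theta$ moves its law by at most $Ls$ in total variation, and we can apply this to a half-space.

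**Assumption 2.4.** (*Non-degenerate Bilinear Models*) We have
$$m(x,t)=\langle u(x),v(t)\rangle,\qquad f(x,t)=\langle\phi(x),\psi(t)\rangle,$$
where $u,v$ map measurably into the unit ball of $\mathbb R^r$ and $\phi,\psi$ into that of $\mathbb R^k$. One of the following holds.

- **(A)** $u(X)$ is $L$-smooth and $\psi(T)$ is $(L,\alpha)$-spread. Set $b=1$.
- **(B)** $u(X)$ and $v(T)$ are $(L,\alpha)$-spread, and $k\le r$. Pad $\phi,\psi$ with zeros so that $k=r$, and set $b=2r+1$.

In both cases put $D=r+k$.

*Remark 2.5.* These conditions involve only the marginals of $P$. Case (A) leaves $v$, $\phi$ and $k$ free. Case (B) restricts only the width of the bounded model. Some restriction on the model is needed, because one extra coordinate can add a bump on an unobserved rectangle. For a scalar dose with bounded density on $[0,1]$ and $r\ge2$, the embedding $r^{-1/2}(1,t,\dots,t^{r-1})$ is spread with $\alpha=1/(r-1)$, by Remez's inequality.

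## 3. Mutual Information Bounds without Overlap

We use three quantities that depend only on the design.

**Definition 3.1.** Let $W=dP/dQ$. The *mutual information* and the *maximal pointwise information* are
$$I=\mathbb E_P\log W,\qquad I_\infty=\log\operatorname{ess\,sup}W .$$
Both are infinite if $W$ does not exist. The *gap* is
$$\gamma=1-\sup_{g,g'}\operatorname{Corr}(g(X),g'(T)),$$
with the supremum over non-constant square-integrable functions.

Overlap asks that $W$ be positive, or bounded below. The quantities $I$ and $I_\infty$ limit $W$ only from above, so $W$ may vanish on most pairs.

**Theorem 3.2 (Mutual Information Bound without Overlap).** *Suppose Assumption 2.4 holds and $\gamma>0$. If $I<\infty$ and $\epsilon_{\rm F}<1$, then*
$$\epsilon_{\rm PEHE}\le2\epsilon_{\rm CF}\le\frac C\gamma\left(\frac{b\,I}{\alpha\log(1/\epsilon_{\rm F})}+DL\,\epsilon_{\rm F}^{\,c\alpha}\right), \tag{2}$$
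*where the right side is zero when $\epsilon_{\rm F}=0$. If $I_\infty<\infty$, then*
$$\epsilon_{\rm PEHE}\le2\epsilon_{\rm CF}\le\left(\frac{DL\,e^{bI_\infty}}{\gamma}\right)^{C/\alpha}\epsilon_{\rm F}. \tag{3}$$

*Proof.* See Appendices A.1–A.4. □

*Remark 3.3.* Suppose treatments lie on a circle, and each individual receives a uniform treatment from an arc of relative length $w$. Let the center of the arc be any uniformly distributed function of $X$. A fraction $1-w$ of all pairs is then never observed. Here $e^{I_\infty}=1/w$ and $\gamma=1-\sin(\pi w)/(\pi w)$. In case (A), the PEHE is therefore at most $(DL/w)^{C/\alpha}\epsilon_{\rm F}$.

*Remark 3.4.* We may replace $X$ by $(u(X),\phi(X))$ and $T$ by $(v(T),\psi(T))$. This leaves the errors unchanged, and can only decrease $I$ and $I_\infty$ and increase $\gamma$. Thus covariates that enter neither representation are not charged.

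Call the design *connected* if $\mathbf 1_A(X)=\mathbf 1_{A'}(T)$ almost surely implies $\mu(A)\in\{0,1\}$. A positive gap implies connectedness.

**Theorem 3.5 (Identification).** *Suppose $I<\infty$ and $m$ is as in case (B). The design is connected if and only if every $f$ as in case (B) with $\epsilon_{\rm F}=0$ has $\epsilon_{\rm PEHE}=0$.*

*Proof.* See Appendix A.5. □

The next result shows which features of Theorem 3.2 are unavoidable.

**Theorem 3.6 (Lower Bounds).** *For each $r\ge2$ there is a constant $L_r$ with the following properties. In (a) and (b), $k=r$ and all four embeddings are $L_r$-smooth.*

*(a) For $I_0>0$, $0<\gamma\le1/2$ and all sufficiently small $\epsilon$, some instance has gap $\gamma$, $I\le I_0$, $\epsilon_{\rm F}\le\epsilon$ and*
$$\epsilon_{\rm PEHE}\ge \frac{c\,I_0}{\gamma\log(1/\epsilon)} .$$

*(b) For $K\ge2$ and $0<\gamma\le1/2$, some instance has gap $\gamma$, $e^{I_\infty}\le K$ and $\epsilon_{\rm PEHE}\ge cK^2\gamma^{-3}\epsilon_{\rm F}>0$.*

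*(c) For $r\ge5$, there are instances of case (B) with $(L,\alpha)=(L_r,1/6)$, $\gamma\ge1/4$ and arbitrarily small $\epsilon_{\rm F}$, such that $rI\le\log(1/\epsilon_{\rm F})$ and $\epsilon_{\rm PEHE}\ge1/100$.*

*(d) Some instance of case (B) has $\gamma\ge1/4$, ${\rm MI}(\phi(X);T)=0$ and $\epsilon_{\rm F}=0$, but $\epsilon_{\rm PEHE}>0$.*

*Proof.* See Appendix A.6. □

*Remark 3.7.* Part (a) matches the leading term of (2) in case (A) with $\alpha=1$, up to an absolute constant. Part (b) shows that (3) needs polynomial factors in $e^{I_\infty}$ and $1/\gamma$. Part (c) shows that in case (B) the factor $b$ in (2) cannot be replaced by $o(r)$. Part (d) shows that finite information cannot be dropped, even for a perfectly balanced representation.

## 4. Learning with Non-degenerate Representations

The bounds suggest constraining the marginal laws of the embeddings and then minimizing the factual loss. Call a finite class $\mathcal F$ of bilinear models, with embeddings in the unit ball, *admissible* in either of two situations:

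- Every member has width at most $k$, an $L$-smooth $\phi(X)$ and an $(L,\alpha)$-spread $\psi(T)$. Then $b=1$.
- Every member has width exactly $k$, and both of its embeddings are $(L,\alpha)$-spread. Then $b=2k+1$.

Given $n$ independent observations, let
$$\hat f\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n\big(y_i-f(x_i,t_i)\big)^2 .$$

**Corollary 4.1 (Guarantees for Least Squares).** *Let $\mathcal F$ be admissible, $\gamma>0$, and let all outcomes lie in $[-1,1]$.*

*(i) If $I_\infty<\infty$, then for every $m$, bilinear or not, with probability at least $1-\delta$,*
$$\epsilon_{\rm PEHE}[\hat f]\le\left(\frac{2kL\,e^{bI_\infty}}{\gamma}\right)^{C/\alpha}\left(\min_{f\in\mathcal F}\epsilon_{\rm CF}[f]+\frac{\log(2|\mathcal F|/\delta)}n\right).$$

*(ii) If $I<\infty$, $m\in\mathcal F$, $n\ge2$ and $\log|\mathcal F|\le\sqrt n$, then*
$$\mathbb E\,\epsilon_{\rm PEHE}[\hat f]\le\frac C\gamma\left(\frac{bI}{\alpha\log n}+kL\,n^{-c\alpha}\right).$$

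*(iii) Conversely, fix $I_0>0$ and $0<\gamma\le1/2$. For all large $n$ there are a design with $I\le I_0$ and gap $\gamma$, and an admissible two-element class with $k=2$, $L=L_2$ and $b=\alpha=1$, on which every estimator has worst-case expected PEHE at least $cI_0/(\gamma\log n)$.*

*Proof.* See Appendix A.7. □

The second factor in (i) is the usual guarantee for least squares in the randomized trial with design $Q$. Infinite classes can be handled by taking $\mathcal F$ to be a uniform net inside the class.

## 5. Related Work

**Representations for HTE.** The bounds of Shalit et al. (2017) and Guo et al. (2023) add an imbalance term to the factual error. They cover more general outcome models than ours. Kaddour et al. (2021) learn product-form effects for structured treatments under overlap.

**Bilinear extrapolation.** The closest population-level results are those of Netanyahu et al. (2023) and Simchowitz et al. (2023). They assume that the training law covers three blocks of a $2\times2$ decomposition into product measures. The latter paper also treats gradual spectral decay. Agarwal et al. (2026) allow confounded missingness without positivity, using a fully observed cross around each target entry. Lei and Ross (2023) align factor bases across finitely many overlapping cohorts. We also align local bases, but we construct them from information constraints and need no blocks or cohorts.

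**Arbitrary observation patterns.** Connectivity and spectral gaps control additive models (Jochmans and Weidner, 2019; Dong and Ma, 2023). Chen et al. (2024) treat additive and rank-one matrices. For higher rank, Bhojanapalli and Jain (2014) require a large spectral gap, whereas any positive gap suffices here. Király et al. (2015) study exact completion of generic matrices. Chatterjee (2020) proves that stable recovery of all bounded low-rank matrices requires a limiting pattern that is positive almost everywhere. Theorem 3.2 shows that anti-concentration removes this requirement.

**Techniques.** Case (B) adapts dependent random choice (Fox and Sudakov, 2011) and the distance bound for least singular values (Rudelson and Vershynin, 2008). Case (A) draws on linearity testing (Blum et al., 1993; Fleming and Yoshida, 2020) and on conditionally independent copies, as used by Tao (2010). Kalavasis et al. (2024) use anti-concentration to transfer errors of polynomials in the observed inputs.

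## 6. Discussion

**Finite treatment spaces.** A spread vector of dimension at least two has no atoms, so the theory does not cover binary or finite treatment spaces at those widths. A control arm with $\pi_0\le\mathbb P(T=0\mid X)\le1-\pi_0$ can be handled separately. Its error under $\mu$ is at most $\epsilon_{\rm F}/\pi_0$, and the hypotheses of Theorem 3.2 are then needed only for the law conditional on $T\ne0$.

**Constants and optimization.** We have not optimized the exponent in (3), and we do not show that $\hat f$ is efficiently computable. The lower bound on the factor $r$ concerns (2) and uses $\alpha=1/6$. We leave open whether $b=O(1)$ is possible in case (B) when both true embeddings are smooth.

## 7. Conclusion

For non-degenerate bilinear models, finite mutual information and a positive gap can replace overlap. A bound on the average information gives a logarithmic rate, which is optimal. A bound on the pointwise information makes factual and counterfactual errors equivalent.

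## A. Mathematical Proofs

### A.1. Reduction to Local Alignment

Fix $\varepsilon>0$ with $\varepsilon^2\ge\epsilon_{\rm F}$. Define vectors in the unit ball of $\mathbb R^D$ by
$$p(x)=\frac{(\phi(x),u(x))}{\sqrt2},\qquad q(t)=\frac{(\psi(t),-v(t))}{\sqrt2},$$
and put $h=\langle p,q\rangle=(f-m)/2$. For an orthogonal projection $R$, write $R^\perp={\rm Id}-R$.

If $F,F'$ are subspaces with $\dim F<r$ and $\dim F'<k$, then
$$\mu(\operatorname{dist}(p,F)\le s)\le(2Ls)^\alpha,\qquad \nu(\operatorname{dist}(q,F')\le s)\le(2Ls)^\alpha. \tag{4}$$
To see this, project onto the coordinates of the spread embedding. The image of the subspace lies in a hyperplane there.

The least singular value of a matrix with $r$ columns is at least $r^{-1/2}$ times the least distance from a column to the span of the others. So for $r$ independent copies of $p(X)$,
$$\mathbb P(\sigma_{\min}\le s)\le r(2L\sqrt r\,s)^\alpha. \tag{5}$$
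In case (B), the same holds for $q(T)$.

In case (A), put $\tau(K)=P(W>K)$. In case (B) we use a random tree. Draw $(X,T)\sim P$. Then, conditionally independently, draw $T_1,\dots,T_r$ from $P(\cdot\mid X)$ and $X_1,\dots,X_r$ from $P(\cdot\mid T)$. Call the resulting law $P^*$, and let $Q^*$ be the product of its marginals. The density $W^*=dP^*/dQ^*$ is the product of $W$ over the $2r+1$ edges $(X,T)$, $(X,T_i)$ and $(X_i,T)$. Each edge has law $P$, so ${\rm KL}(P^*\|Q^*)=bI$. Put $\tau(K)=P^*(W^*>K)$.

The function $w\log w-w+1$ is nonnegative, and exceeds $w(\log K-1)$ for $w>K$. Hence in both cases
$$\tau(K)\le\frac{bI}{\log K-1}\quad(K>e),\qquad\quad \tau(e^{bI_\infty})=0. \tag{6}$$

**Proposition A.1.** *Suppose Assumption 2.4 holds, $I<\infty$ and $\gamma>0$. For $K\ge1$ and $0<\eta\le1$, put $\Lambda=2DLK/\eta$. There is an absolute constant $C_0\ge1$ such that*
$$Q\big(|h|>\Lambda^{C_0/\alpha}\varepsilon\big)\le C_0\,\frac{\tau(K)+\eta}{\gamma}.$$

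The proof builds an *alignment*. This consists of variables $\tilde X$ and $\tilde T$, obtained by extending $X$ and $T$ with separate independent randomness, together with matrices $S(\tilde X)$, $R(\tilde T)$ and nonnegative numbers $d_1(\tilde X)$, $d_2(\tilde T)$. We require
$$|h(X,T)|\le\Delta:=d_1+d_2+\|S-R\|_F$$
for *all* values of $\tilde X$ and $\tilde T$, including pairs that never occur together.

**Lemma A.2.** *For any alignment and $0<\delta\le\delta'$,*
$$Q(|h|>3\delta')\le\frac5\gamma\Big(\mathbb P(\Delta>\delta)+\frac{\delta^2}{\delta'^2}\Big),$$
*where $\mathbb P$ is the law with $(X,T)\sim P$.*

*Proof.* The extensions do not increase the maximal correlation. Let $\mathbb E_\otimes$ denote expectation when $\tilde X$ and $\tilde T$ are independent. Expanding into means and variances gives, for bounded complex functions $g,g'$,
$$\mathbb E|g(\tilde X)-g'(\tilde T)|^2\ge\gamma\,\mathbb E_\otimes|g(\tilde X)-g'(\tilde T)|^2 .$$
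Take $g=e^{i\langle G,S\rangle/\delta'}$ and $g'=e^{i\langle G,R\rangle/\delta'}$, and average over a standard Gaussian matrix $G$. This yields
$$\mathbb E_\otimes\Big[1-e^{-\|S-R\|_F^2/(2\delta'^2)}\Big]\le\frac1\gamma\Big(\mathbb P(\Delta>\delta)+\frac{\delta^2}{2\delta'^2}\Big).$$
The integrand exceeds $1/3$ when $\|S-R\|_F>\delta'$. Each event $\{d_i>\delta'\}$ has the same probability under both couplings, and that probability is at most $\mathbb P(\Delta>\delta)$. A union bound finishes the proof. □

Take $\delta'=\Lambda\delta$ and note that $\Lambda\ge4$. Proposition A.1 follows once we construct an alignment with
$$\mathbb P\big(\Delta>\Lambda^{C/\alpha}\varepsilon\big)\le C(\tau(K)+\eta). \tag{7}$$

### A.2. Proof of the Alignment Bound in Case (B)

Use the tree above, with $\tilde X=(X,T_1,\dots,T_r)$ and $\tilde T=(T,X_1,\dots,X_r)$. Let $R$ project onto the span of the $p(X_i)$. Let $S$ project onto the orthogonal complement of the span of the $q(T_i)$. Write $p=p(X)$ and $q=q(T)$, and set $d_1=|S^\perp p|$ and $d_2=|Rq|$. This is an alignment, because
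$$\langle p,q\rangle=\langle S^\perp p,q\rangle+\langle(S-R)p,q\rangle+\langle p,Rq\rangle .$$

Let $\mathcal E^2$ be the sum of $h^2$ over the edges. Let $\sigma\le1$ be the smaller of the least singular values of $[p(X_i)]_i$ and $[q(T_i)]_i$. By (5), $\sigma>0$ almost surely, so $S$ and $R$ both have rank $r$. Put $\kappa=\|R^\perp S\|_{\rm op}\le1$. Then
$$d_1,\ d_2,\ |h(X,T)|\le\mathcal E/\sigma,\qquad \|S-R\|_F^2=2\|R^\perp S\|_F^2\le2r\kappa^2. \tag{8}$$

We claim that, for $0<\zeta\le1$,
$$Q^*(\sigma>\zeta,\ \mathcal E<\zeta^3\kappa)\le2(6L\zeta)^\alpha. \tag{9}$$
Condition on the leaves. This fixes $S,R,\sigma,\kappa$, while $X$ and $T$ remain independent under $Q^*$. On the event in (9), $\kappa>0$, and $d_1,d_2,|h|$ are at most $\zeta^2\kappa$. Top singular vectors of $R^\perp S$ give unit vectors $w\in\operatorname{ran}S$ and $z\in\operatorname{ran}R^\perp$ with $Sz=\kappa w$.

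Suppose first that $|\langle w,p\rangle|\le2\zeta$. Then $p$ is within $3\zeta$ of the $(r-1)$-dimensional space $\operatorname{ran}S\cap w^\perp$. By (4), this has probability at most $(6L\zeta)^\alpha$.

Otherwise $p'=R^\perp p$ satisfies
$$|p'|\ge|\langle z,p\rangle|\ge\kappa|\langle w,p\rangle|-d_1\ge\kappa\zeta,\qquad |\langle p',q\rangle|\le|h|+d_2\le2\zeta^2\kappa .$$
Hence $q$ is within $3\zeta$ of $\operatorname{ran}R^\perp\cap p'^\perp$. Given $X$, this is a fixed space of dimension $r-1$, so (4) again gives $(6L\zeta)^\alpha$. This proves (9).

Let $\mathcal B_\zeta=\{\sigma\le\zeta\}\cup\{\mathcal E<\zeta^3\kappa\}$. By (5), (8) and (9),
$$Q^*(\mathcal B_\zeta)\le16r^{3/2}L\zeta^\alpha,\qquad\text{and}\qquad \Delta\le4\sqrt r\,\mathcal E/\zeta^3\ \text{ outside }\mathcal B_\zeta. \tag{10}$$
Choose $\zeta=\Lambda^{-3/\alpha}$. Then
$$P^*(\mathcal B_\zeta)\le\tau(K)+KQ^*(\mathcal B_\zeta)\le\tau(K)+\eta .$$
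Markov's inequality gives $P^*(\mathcal E>\Lambda\varepsilon)\le(2r+1)/\Lambda^2\le\eta$. This proves (7). □

### A.3. Proof of the Alignment Bound in Case (A)

We show that $\phi$ is nearly a linear function of $u$ among the recipients of a typical treatment. The test for linearity combines three recipients at a time, whatever the dimension. This is why the factor $r$ disappears.

Let $\chi^2$ be the density of $u(X)$. For a finite complex measure $\vartheta$, write $\hat\vartheta(\xi)=\int e^{-i\langle\xi,z\rangle}d\vartheta(z)$. If $\chi',g\in L^2(\mathbb R^r)$ and $\|\chi'\|_2=1$, then
$$\|(\chi'g)*\vartheta\|_1\le\|g\|_2\Big(\sup|\hat\vartheta|+\int\|\chi'_z-\chi'\|_2\,d|\vartheta|(z)\Big). \tag{11}$$
This follows from Cauchy–Schwarz and Plancherel, applied to the identity
$$(\chi'g)*\vartheta=\chi'\cdot(g*\vartheta)+\int(\chi'_z-\chi')g_z\,d\vartheta(z).$$

Let $a_1=1$. Let $a_2,a_3$ be centered Gaussians with standard deviations $\Lambda^{-4}$ and $\Lambda^{-8}$, independent of each other and of everything else.

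**Lemma A.3 (Linearity Test).** *Let $(U,V)\in\mathbb R^r\times\mathbb R$ be random, where $|U|\le1$ and $U$ has density at most $2K\chi^2$. For three independent copies, put*
$$\bar U=\sum_i a_iU_i,\qquad \bar V=\sum_i a_iV_i,\qquad N=\mathbb E\big|\mathbb E[e^{i\bar V}\mid\bar U]\big| .$$
*Then*
$$\inf_\xi\ \mathbb E\Big[1-\exp\Big(-\frac{(V-\langle\xi,U\rangle)^2}{2\Lambda^{16}}\Big)\Big]\le1-N+\frac3\Lambda .$$

*Proof.* For unit $\theta$, we have $\mathbb P(|\langle\theta,U\rangle|\le s)\le2KLs\le\Lambda s$. Let $\vartheta_2$ be the law of $a_2U_2$. Integration by parts gives
$$0\le\hat\vartheta_2(\xi)=\mathbb E\,e^{-\langle\xi,U\rangle^2/(2\Lambda^8)}\le2\Lambda^5/|\xi| .$$
Write the density of $U$ as $\chi g$, so that $\|g\|_2^2\le2K\le\Lambda$. Let $\varrho$ be the density of $U_1+a_2U_2$. Apply (11) with $\chi'=\chi$ and with $\vartheta$ equal to the shift of $\vartheta_2$ by $y$, minus $\vartheta_2$. We obtain
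$$\|\varrho_y-\varrho\|_1\le\sqrt\Lambda\Big(2\Lambda^5|y|+\frac L2\big(2\Lambda^{-4}+|y|\big)\Big)\le3\Lambda^6|y|+3\Lambda^{-2}.$$
Now set $y=a_3U_3$. Since $(\sqrt s-\sqrt{s'})^2\le|s-s'|$, Jensen's inequality gives
$$\mathbb E\|\sqrt{\varrho_y}-\sqrt\varrho\|_2\le\sqrt6/\Lambda .$$

The complex measure $A\mapsto\mathbb E[e^{i\bar V};\bar U\in A]$ has total variation norm $N$. Its density is $(\sqrt\varrho\,g')*\vartheta_3$, where
$$g'(y)=\sqrt{\varrho(y)}\;\mathbb E\big[e^{i(V_1+a_2V_2)}\mid U_1+a_2U_2=y\big],\qquad \vartheta_3(A)=\mathbb E\big[e^{ia_3V_3};\,a_3U_3\in A\big].$$
Here $\|g'\|_2\le1$, and $|\vartheta_3|$ is dominated by the law of $a_3U_3$. Applying (11) with $\chi'=\sqrt\varrho$ gives $N\le\sup|\hat\vartheta_3|+3/\Lambda$. Finally,
$$\hat\vartheta_3(\xi)=\mathbb E\exp\big(-(V-\langle\xi,U\rangle)^2/(2\Lambda^{16})\big).\qquad\square$$

**Step 1: Truncation.** Write $\tau=\tau(K)$. Define
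$$d(t)=\int W(x,t)\mathbf 1\{W(x,t)\le K\}\,d\mu(x),\qquad \mathcal G=\{t:d(t)\ge1/2\}.$$
By Markov's inequality, $\nu(\mathcal G^c)\le2\tau$. For $t\in\mathcal G$, let $w_t=W(\cdot,t)\mathbf 1\{W\le K\}/d(t)$, which is a probability density with respect to $\mu$. For other $t$, let $w_t=0$. Then $w_t\le2\min(K,W)$. Also $W\le w_t$ outside a set of $P$-measure at most $3\tau$.

**Step 2: The test is passed.** Put $\zeta=\Lambda^{-9/\alpha}$ and $\lambda=\zeta/(\Lambda^3\varepsilon)$. For $t\in\mathcal G$, let $N_j(t)$ be the quantity $N$ of Lemma A.3 for $(U,V)=(u(X),\lambda\phi_j(X))$ with $X\sim w_t\mu$. We claim that
$$\int_{\mathcal G}(1-N_j)\,d\nu\le3/\Lambda\qquad(1\le j\le k). \tag{12}$$

Let $Z=(X_1,X_2,X_3,a_2,a_3)$, where the $X_i$ are independent with law $\mu$. Put $\bar u=\sum a_iu(X_i)$ and $\bar\phi=\sum a_i\phi(X_i)$. Let $Z'$ be a conditionally independent copy of $Z$ given $\bar u$, and mark quantities computed from $Z'$ with a prime. Let $t\sim\nu$ be independent of both. Put $\omega=\prod_iw_t(X_i)\le\Lambda^3$, and define
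$$\bar\omega=\mathbb E[\omega\mid\bar u,t],\qquad z_j=\mathbb E[\omega e^{i\lambda\bar\phi_j}\mid\bar u,t].$$
The left side of (12) equals $\mathbb E[\bar\omega-|z_j|]$. Since $0\le\bar\omega-|z_j|\le(\bar\omega^2-|z_j|^2)^{1/2}$, its square is at most
$$\mathbb E[\bar\omega^2-|z_j|^2]=\mathbb E\big[\omega\omega'(1-\cos\lambda\Xi_j)\big],\qquad \Xi=\bar\phi-\bar\phi'. \tag{13}$$

Let $\mathcal R=\sum_ia_i(f-m)(X_i,t)=\langle\psi(t),\bar\phi\rangle-\langle v(t),\bar u\rangle$. Because $\bar u=\bar u'$, we have $\langle\psi(t),\Xi\rangle=\mathcal R-\mathcal R'$. The cross terms in $\mathbb E[\omega\mathcal R^2]$ vanish and $w_t\le2W$, so $\mathbb E[\omega\mathcal R^2]\le6\varepsilon^2$. Therefore
$$\mathbb E\big[\omega\omega'\langle\psi(t),\Xi\rangle^2\big]\le24\Lambda^3\varepsilon^2 .$$

Split (13) according to whether $|\langle\psi(t),\Xi\rangle|\ge\zeta|\Xi|$. Where this holds, $1-\cos\lambda\Xi_j\le\lambda^2\langle\psi(t),\Xi\rangle^2/(2\zeta^2)$, so the contribution is at most $12\Lambda^{-3}$. Since $t$ is independent of $\Xi$ and $\psi$ is spread, the remaining event has probability at most $(L\zeta)^\alpha\le\Lambda^{-8}$. It contributes at most $2\Lambda^{-2}$. The total is at most $5\Lambda^{-2}$, which proves (12).

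**Step 3: Local linear maps.** For each $t\in\mathcal G$ and each $j$, choose a rational vector $\xi$ that attains the infimum in Lemma A.3 to within $1/\Lambda$. Taking the first in a fixed enumeration makes the choice measurable. Let $\xi/\lambda$ be row $j$ of a matrix $H_t\in\mathbb R^{k\times r}$. Put $H_t=0$ outside $\mathcal G$.

Under $w_t\mu$, coordinate $j$ of $\phi-H_tu$ exceeds $\Lambda^8/\lambda$ in absolute value with probability at most $3(1-N_j(t)+4/\Lambda)$. Sum over $j$, and use (12), Step 1 and $k/\Lambda\le\eta$. With $\delta=\Lambda^{21/\alpha}\varepsilon$, we get
$$P\big(|\phi(X)-H_Tu(X)|>\delta\big)\le3\tau+C\eta. \tag{14}$$

**Step 4: Alignment.** Draw $T'$ from $P(\cdot\mid X)$, conditionally independently of $T$. Put $\tilde X=(X,T')$, $\tilde T=T$, and
$$S=H_{T'},\quad R=H_T,\quad d_1=|\phi(X)-Su(X)|,\quad d_2=|R^\top\psi(T)-v(T)| .$$
This is an alignment, because
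$$f-m=\langle\phi-Su,\psi\rangle+\langle(S-R)u,\psi\rangle+\langle u,R^\top\psi-v\rangle .$$

Apply (14) to both $T$ and $T'$, and Markov's inequality to $f-m$. Outside probability $C(\tau+\eta)$, the quantities $d_1$, $|\phi-Ru|$ and $|f-m|$ are all at most $\delta$. In that case
$$|(S-R)u|\le2\delta,\qquad |\langle u,R^\top\psi-v\rangle|\le2\delta .$$

If $X,T,T'$ were independent, then, since $u(X)$ is $(L,1)$-spread, each of the events
$$|(S-R)u|<\Lambda^{-2}\|S-R\|_{\rm op},\qquad |\langle u,R^\top\psi-v\rangle|<\Lambda^{-2}d_2$$
would have probability at most $L\Lambda^{-2}$. The actual law has density $W(X,T)W(X,T')$ relative to the independent one. So each event has probability at most $2\tau+K^2L\Lambda^{-2}\le2\tau+\eta$.

Outside all these exceptional events, $\Delta\le\delta+2\Lambda^2\delta(1+\sqrt r)\le\Lambda^4\delta$. This proves (7) and completes the proof of Proposition A.1. □

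### A.4. Proof of Theorem 3.2

**Proof of (2).** Take $\varepsilon<1$, and put $K=\varepsilon^{-\alpha/(4C_0)}$ and $\eta=2DL/K$. We show that
$$\epsilon_{\rm CF}\le\frac C\gamma\Big(\frac{bI}{\log K}+\eta\Big).$$
If $\eta>1$ or $K<e^2$, this follows from $\epsilon_{\rm CF}\le4$. Otherwise $\Lambda=K^2$ and $\Lambda^{C_0/\alpha}\varepsilon=\sqrt\varepsilon$. Since $|h|\le1$, Proposition A.1 and (6) give
$$\mathbb E_Qh^2\le\varepsilon+\frac{C_0}\gamma\Big(\frac{2bI}{\log K}+\eta\Big).$$
As $\varepsilon\le\eta$, the claim follows. Letting $\varepsilon^2\downarrow\epsilon_{\rm F}$ proves (2).

For (3), we upgrade the tail bound to a mean-square bound.

**Lemma A.4.** *If $W\le K$ and $Q(|h|>\delta)\le1/(16rK)$, then $\|h\|_{L^2(Q)}\le(DLK)^{C/\alpha}(\delta+\varepsilon)$.*

*Proof.* Draw $x_1,\dots,x_r$ independently from $\mu$. By (5), with probability at least $3/4$, the matrix $[p(x_i)]_i$ has least singular value at least $\sigma_0=(4r)^{-1/\alpha}/(2L\sqrt r)$. By Markov's inequality, with probability at least $3/4$,
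$$\nu\big(\max_i|h(x_i,t)|>\delta\big)\le1/(4K).$$
Fix points with both properties, and let $R$ project onto the span of the $p(x_i)$. With $\delta_1=\sqrt r\,\delta/\sigma_0$, we have $\nu(|Rq|>\delta_1)\le1/(4K)$.

Fix $x$ with $p'=R^\perp p(x)\ne0$, and put $\varepsilon_x^2=\mathbb E_P[h^2\mid X=x]$. The conditional law of $T$ is at most $K\nu$. So, with conditional probability at least $1/2$, both $|Rq|\le\delta_1$ and $|h|\le2\varepsilon_x$ hold. In that case $|\langle p',q\rangle|\le2\varepsilon_x+\delta_1$, and hence
$$\operatorname{dist}\big(q,\operatorname{ran}R^\perp\cap p'^\perp\big)\le2(\varepsilon_x+\delta_1)/|p'| .$$
This subspace has dimension $k-1$. By (4),
$$\tfrac12\le K\big(4L(\varepsilon_x+\delta_1)/|p'|\big)^\alpha .$$
With $M=4L(2K)^{1/\alpha}$, it follows that $\|R^\perp p\|_{L^2(\mu)}\le M(\varepsilon+\delta_1)$.

By Markov's inequality, $\mu(|R^\perp p|>\delta_2)\le1/(4K)$ for $\delta_2=2\sqrt K\,M(\varepsilon+\delta_1)$. Repeat the previous paragraph with the roles of $x$ and $t$ exchanged, using the $(r-1)$-dimensional space $\operatorname{ran}R\cap(Rq(t))^\perp$. This gives $\|Rq\|_{L^2(\nu)}\le M(\varepsilon+\delta_2)$. Finally, $|h|\le|R^\perp p|+|Rq|$ everywhere. □

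**Proof of (3).** Take $K=e^{bI_\infty}$ and $\eta=\gamma/(16C_0rK)$. Then $W\le K$ and $\tau(K)=0$. Proposition A.1 gives the hypothesis of Lemma A.4 with $\delta=\Lambda^{C_0/\alpha}\varepsilon$. Apply the lemma and let $\varepsilon^2\downarrow\epsilon_{\rm F}$. □

### A.5. Proof of Theorem 3.5

Suppose the design is connected and $\epsilon_{\rm F}=0$. Use the alignment of Appendix A.2, whose construction does not involve $\gamma$. Letting $\zeta\to0$ in (10) gives $Q^*(\mathcal E=0,\Delta>0)=0$. Since $P^*\ll Q^*$ and $\mathcal E=0$ under $P^*$, we have $S=R$ and $d_1=d_2=0$, $P^*$-almost surely.

For a Borel set $\mathcal A$ of matrices, put $g(X)=\mathbb P(S\in\mathcal A\mid X)$ and $g'(T)=\mathbb P(R\in\mathcal A\mid T)$. The matrices $S$ and $R$ are equal, and are conditionally independent given $(X,T)$. So $g(1-g')=g'(1-g)=0$, which forces $g=g'\in\{0,1\}$. By connectedness, this common value is constant. Hence $S$ and $R$ equal one deterministic matrix. Thus $\Delta=0$ also under the independent coupling, and $h=0$ holds $Q$-almost everywhere.

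Conversely, suppose $\mathbf 1_A(X)=\mathbf 1_{A'}(T)$ almost surely, with $0<\mu(A)<1$. Obtain $\phi,\psi$ from $u,v$ by changing signs on $A$ and $A'$. Then $\epsilon_{\rm F}=0$. For $x\in A$, the difference $f-m$ equals $0$ on $A'$ and $-2m$ off $A'$. Since $u(X)$ and $v(T)$ are spread, $m\ne0$ holds $Q$-almost everywhere. Therefore $\epsilon_{\rm PEHE}>0$. □

### A.6. Proof of Theorem 3.6

**Parts (a) and (b).** Let $U=(U',U'')\in\mathbb R^2\times\mathbb R^{r-2}$ have independent components. Each has a radial density that is the square of a nonnegative $C^\infty$ function supported in the ball of radius $1/2$. The law of $U'$ is the same for all $r$. Let $V=(V',V'')$ have the law of $U$.

Take binary labels $i,j$, each of mean $\beta\le1/2$, with
$$\mathbb P(i=1,j=0)=\mathbb P(i=0,j=1)=\gamma\beta(1-\beta).$$
If $i=j$, draw $U,V$ independently. If $i\ne j$, condition independent draws on the angle between $U'$ and $V'$ lying within $\pi w/2$ of $\pi/2$. This event has probability $w$, and conditioning on it preserves both marginals. Set $X=(i,U)$, $T=(j,V)$, and
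$$u=U,\quad v=V,\quad \phi=((-1)^iU',U''),\quad \psi=((-1)^jV',V'').$$
All four embeddings have the same smooth law.

The labels have correlation $1-\gamma$. Each of $U$ and $V$ is independent of $(i,j)$, so a function that is centered given its own label is uncorrelated with both labels. For two such functions $g(i,U)$ and $g'(j,V)$, only the case $i\ne j$ contributes. Cauchy–Schwarz then gives
$$|\mathbb Egg'|\le\gamma\sqrt{\beta(1-\beta)}\,\|g\|_2\|g'\|_2\le(1-\gamma)\|g\|_2\|g'\|_2 .$$
So the gap is exactly $\gamma$.

We have $f-m=-2\langle U',V'\rangle\mathbf 1\{i\ne j\}$. Writing ${\rm H}$ for the binary entropy, it follows that
$$0<\epsilon_{\rm F}\le2\gamma\beta w^2,\qquad \epsilon_{\rm PEHE}=2\epsilon_{\rm CF}\ge c\beta,\qquad I\le{\rm H}(\beta)+2\gamma\beta\log(1/w).$$
For (a), take $w=\sqrt\epsilon$ and $\beta=I_0/(2\gamma\log(1/\epsilon))$. Then ${\rm H}(\beta)\le I_0/2$ for small $\epsilon$. For (b), take $\beta=1/2$ and $w=\gamma/K$. Then $W\le\max(2,\gamma/w)=K$ and $\epsilon_{\rm F}\le\gamma^3/K^2$.

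**Part (d).** Let $z^0,z^1,y$ be independent copies of $U$, and let $J$ be an independent fair bit. Put
$$n_i=\langle z^i,y\rangle,\qquad X=(J,z^J),\qquad T=(y,n_0,n_1). \tag{15}$$
The variables $X$ and $T$ are conditionally independent given $(z^0,z^1)$. For centered $g$,
$$\mathbb E[g(X)\mid z^0,z^1]=\tfrac12\big(g(0,z^0)+g(1,z^1)\big)$$
has variance at most $\mathbb Eg^2/2$. Thus $\gamma\ge1-2^{-1/2}>1/4$.

Take $u=z^J$, $v=y$, $\phi=(1-J,J)$ and $\psi=(n_0,n_1)$. Then $f=m$ under $P$, and $\phi(X)$ is independent of $T$. Under $Q$, we have $f-m=\langle z'-z,y\rangle$ with $z,z',y$ independent, where $z$ comes from $X$. This is nonzero and is centered given $X$, so $\epsilon_{\rm PEHE}>0$.

**Part (c).** We use (15) with lattice vectors. Put $d=2r-2$, let $N$ be a large integer, and let $\ell=N\sqrt d$. Let $z$ be uniform on $\{1,\dots,N\}^d$, multiplied by one independent random sign. In this part, $\lesssim$ hides constants depending on $r$.

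The *height* $H(F)\ge1$ of a rational subspace $F\subset\mathbb R^d$ is the covolume of $F\cap\mathbb Z^d$ in $F$. We use two classical facts.

- There are $\lesssim H^d$ rational subspaces of height at most $H$ (Schmidt, 1968).
- If the integer points of a convex body in $\mathbb R^n$ affinely span $\mathbb R^n$, their number is at most $n!\,{\rm vol}+n$ (Blichfeldt, 1921). Such a body has volume at least $1/n!$, so the number is at most $(n+1)!\,{\rm vol}$.

First we find an $r$-dimensional subspace $E\subset\mathbb R^d$ such that
$$|\Pi_F\theta|\gtrsim H(F)^{-6} \tag{16}$$
for all unit $\theta\in E$ and all rational $F$ of codimension $j\le r/2$. Here $\Pi_F$ denotes orthogonal projection.

Let $G$ be a $d\times r$ standard Gaussian matrix. The distance bound preceding (5) gives $\mathbb P(\sigma_{\min}(\Pi_FG)\le s)\lesssim s^{r-1-j}$. At $s=H(F)^{-6}$, this is $\lesssim H(F)^{-(3r-6)}$. These probabilities are summable over $F$, because $3r-6>d$. By Borel–Cantelli, only finitely many of the events occur. Each $\Pi_FG$ is also injective almost surely. So (16) holds for the range of some realization of $G$, which we fix.

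Next fix a unit $\theta\in E$ and $s>0$. Let $F$ be the span of the integer points of the convex body
$$\{x:\ |x|\le\ell,\ |\langle\theta,x\rangle|\le s\ell\},$$
and let $j$ be its codimension. If $F=\{0\}$, then $z$ never lies in the body. Otherwise Blichfeldt's inequality inside $F$ gives
$$\mathbb P(|\langle\theta,z\rangle|\le s\ell)\lesssim \frac{N^{-j}}{H(F)}\min\Big(1,\frac s{|\Pi_F\theta|}\Big).$$
For $j>r/2$, this is $\lesssim N^{-r/2}$. For $j\le r/2$, (16) bounds it by a constant times $\min(H(F)^{-1},sH(F)^5)\le s^{1/6}$. With $\sigma=N^{-3r}$, we conclude that
$$\mathbb P(|\langle\theta,z\rangle|\le s\ell)\lesssim s^{1/6}+\sigma^{1/6}. \tag{17}$$

Let $g$ be uniform on the unit ball of $E$. Then $(\Pi_Ez/\ell+\sigma g)/2$ is $(L_r,1/6)$-spread in $E$. At scales $s\ge\sigma$, this follows directly from (17). At scales $s<\sigma$, condition on $z$ and use the bounded density of $\langle\theta,g\rangle$. This gives a bound $\lesssim\sigma^{1/6}\cdot s/\sigma\le s^{1/6}$.

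Now take $z^0,z^1,y$ in (15) to be independent copies of $z$. Append independent copies $g,g'$ of the noise to $X$ and $T$. As before, $\gamma>1/4$. Since $n_0,n_1$ are integers in $[-\ell^2,\ell^2]$ and $(y,g')$ is independent of $X$,
$$I\le2\log(2\ell^2+1)\le6\log N$$
for large $N$. Define four embeddings of width $r$ by
$$u=\tfrac12\big(\Pi_Ez^J/\ell+\sigma g\big),\qquad v=\tfrac12\big(\Pi_Ey/\ell+\sigma g'\big),$$
$$\phi=\tfrac12\big(1-J,\ J,\ \Pi_{E^\perp}z^J/\ell\big),\qquad \psi=\tfrac12\big(n_0/\ell^2,\ n_1/\ell^2,\ -\Pi_{E^\perp}y/\ell\big).$$
For every pair of values of $X$ and $T$,
$$\Big|f-m-\frac{n_J-\langle z^J,y\rangle}{4\ell^2}\Big|\le\sigma .$$
The fraction vanishes under $P$. Hence $\epsilon_{\rm F}\le N^{-6r}$ and $rI\le\log(1/\epsilon_{\rm F})$.

Under $Q$, the fraction is $\langle z'-z,y\rangle/(4\ell^2)$, which is centered given $X$. With probability $1/2$, the signs of $z$ and $z'$ differ. Its conditional mean absolute value is then at least $1/8$, so its second moment is at least $1/128$. Therefore $\epsilon_{\rm PEHE}\ge1/64-o(1)$ as $N\to\infty$. □

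### A.7. Proof of Corollary 4.1

The excess loss $(Y-f)^2-(Y-m)^2$ is bounded, has mean $\epsilon_{\rm F}[f]$, and has variance at most $16\epsilon_{\rm F}[f]$. Bernstein's inequality and a union bound give, with probability at least $1-\delta$,
$$\epsilon_{\rm F}[\hat f]\le C\Big(\min_{f\in\mathcal F}\epsilon_{\rm F}[f]+\frac{\log(2|\mathcal F|/\delta)}n\Big). \tag{18}$$

(i) Let $f_0$ minimize $\epsilon_{\rm CF}$ over $\mathcal F$. Theorem 3.2 compares any two functions satisfying Assumption 2.4, so it applies with $f_0$ in place of $m$. If $\Gamma$ denotes the constant in (3), then
$$\mathbb E_Q(\hat f-f_0)^2\le\Gamma\,\mathbb E_P(\hat f-f_0)^2\le2\Gamma\big(\epsilon_{\rm F}[\hat f]+\epsilon_{\rm F}[f_0]\big).$$
Now use (18), the bound $\epsilon_{\rm F}[f_0]\le e^{I_\infty}\epsilon_{\rm CF}[f_0]$, and the triangle inequality in $L^2(Q)$.

(ii) Take $\delta=1/n$. For $n$ above an absolute constant, (18) gives $\epsilon_{\rm F}[\hat f]\le n^{-1/3}$, and we apply (2). On the failure event, and for smaller $n$, use $\epsilon_{\rm PEHE}\le8$.

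(iii) Take the pair $m,f$ of Theorem 3.6(a) with $r=2$ and $\epsilon=1/(3n)$. Both functions are bounded by $1/2$. Let $Y\in\{-1,1\}$ have conditional mean $m$ or $f$. The two laws of the sample have KL divergence at most $\frac43n\epsilon_{\rm F}\le\frac49$, so their total variation distance is below $1/2$. Since $\sqrt{\epsilon_{\rm PEHE}}$ is a seminorm of the difference, Le Cam's two-point argument bounds the worst-case expected PEHE of any estimator below by $1/16$ of the PEHE between $f$ and $m$. This is at least $cI_0/(\gamma\log n)$. □
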